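\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}
\newcommand{\Narrow}{\textsc{Narrow}}
\newcommand{\Pure}{\textsc{PureSearch}}
\newcommand{\Shared}{\textsc{SharedSearch}}
\newcommand{\algbox}[4]{\begin{figure}[ht!]\centering
\fbox{\begin{minipage}{0.9\textwidth}\begin{center}\textbf{#1}\end{center}\small #4\end{minipage}}
\caption{#2}\label{#3}\end{figure}}

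\title{The Cost of Many Differentially Oblivious Searches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beimel, Nissim, and Zaheri [APPROX/RANDOM '19] showed how to search a sorted array of $n$ records with a differentially private access pattern. To answer $t$ queries they divide the privacy budget among the queries, at a total cost of $\tilde O(t^2/\epsilon)$ probes. The $t$ answers themselves can be published privately with polylogarithmic error, so the quadratic cost may look like an artifact of composition.

We show that it is inherent. Let $\epsilon\le1$. Under $(\epsilon,0)$-differential obliviousness, $t$ searches cost $\Theta(t^2\log n/\epsilon)$ probes when $t^2/\epsilon\le n^{1-\Omega(1)}$, and $\Theta(n)$ probes when $\sqrt{\epsilon n}\le t\le n/32$. A positive $\delta$ removes the quadratic growth, but the queries still make each other more expensive. With $H=\ln(1/\delta)/\epsilon$, we prove a lower bound of $\Omega(tH\log\min\{t,n/t\})$ for $\delta\le1/n$ and $H^4\le t\le n/H^2$. We match it when $\delta\le2^{-\log^2n}$ and the keys come from a universe of polynomial size. For example, for $\epsilon=1$ and $\delta=n^{-2}$, one search costs $\Theta(\log n)$ probes, while $n^{1/3}$ searches cost $\Omega(\log^2n)$ probes each. The lower bounds hold for any universe of more than $t$ keys, even if the algorithm knows all queries in advance and has unlimited private memory.
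\end{abstract}

\section{Introduction}\label{sec:intro}

A client that runs a binary search on an encrypted sorted array tells the server where the search ends. If the server knows the key being searched for, it learns exactly how many records lie below that key. An Oblivious RAM (ORAM)~\cite{GO96} hides this information, but loading the array into an ORAM takes at least linear time. This is a high price for a client that will only look at a small part of its data.

\subsection{Differentially Oblivious Search}

Differential obliviousness, due to Chan, Chung, Maggs, and Shi~\cite{CCMS19}, asks only that the access pattern satisfy differential privacy~\cite{DMNS06}. Beimel, Nissim, and Zaheri~\cite{BNZ19} showed that under this requirement a sorted array can be searched without any preprocessing. Their algorithm is $(\epsilon,0)$-differentially oblivious, errs with probability $\beta<1/n$, and makes $O(\frac1\epsilon\log^2n\log\frac1\beta)$ probes. For $t$ queries they run it $t$ times with privacy parameter $\epsilon/t$, which takes $O(\frac{t^2}\epsilon\log^2n\log\frac t\beta)$ probes. They note that at about $\sqrt n$ queries it becomes cheaper to build an ORAM.

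There is a natural reason to expect much better. Search queries are threshold queries, and the binary tree mechanism~\cite{DNPR10,CSS11} answers $t$ fixed threshold queries under pure differential privacy with error $O(\log^2t/\epsilon)$. So one can privately publish $t$ short windows of the array that contain the $t$ answers, and an algorithm that read only these windows would be differentially oblivious. The question is whether an algorithm can \emph{find} such windows while all of its probes are being watched.

\subsection{This Work: The Cost of Many Searches}

We determine the number of probes needed for $t$ searches, up to a constant factor, in wide ranges of the parameters. The count includes probes made during preprocessing. In this overview $\epsilon\le1$ and the universe has more than $t$ keys. Table~\ref{tab:results} illustrates the results.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
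\toprule
& $\delta=0$ & $\delta=2^{-\log^2n}$ & $\delta=n^{-2}$\\
\midrule
$t=1$ & $\Theta(\log n)$ & $\Theta(\log n)$ & $\Theta(\log n)$\\
$t=n^{1/3}$ & $\Theta(n^{1/3}\log n)$ & $\Theta(\log^3n)$ & $\Omega(\log^2n)$, $O(\log^3n)$\\
$t=n^{1/2}$ & $\Theta(n^{1/2})$ & $\Theta(\log^3n)$ & $\Omega(\log^2n)$, $O(\log^3n)$\\
\bottomrule
\end{tabular}
\caption{Amortized probes per query, for $\epsilon=1$ and a universe of $n$ keys.}\label{tab:results}
\end{table}

\paragraph{Pure differential obliviousness.}
In Section~\ref{sec:pure} we show that for $\delta=0$ and $t\le n/32$, every algorithm makes
\[
\Omega\Big(\frac{t^2}{\epsilon}\log\Big(1+\frac{\epsilon n}{t^2}\Big)\Big)
\]
probes. Hence the quadratic cost in~\cite{BNZ19} is necessary, and so is the crossover at $\sqrt n$ queries: at $t=\sqrt{\epsilon n}$ a constant fraction of the array must be read. In Section~\ref{sec:algs} we reduce the cost of one search to $O(\frac1\epsilon\log\frac n\beta)$. Splitting the budget among $t$ runs of this algorithm matches the lower bound whenever $t^2/\epsilon\le n^{1-\Omega(1)}$.

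\paragraph{Approximate differential obliviousness.}
Let $0<\delta\le1/n$ and $H=\ln(1/\delta)/\epsilon$. In Section~\ref{sec:approx} we prove a lower bound of
\[
\Omega\big(tH\log\min\{t,n/t\}\big)\qquad\text{for }H^4\le t\le n/H^2.
\]
One might expect to pay $H$ once per query, for a window that hides the answer. We show that it is paid at each of logarithmically many distance scales around the answer. In Section~\ref{sec:algs} we give an algorithm for adaptively chosen queries that matches this bound when the universe has polynomial size and $\delta\le2^{-\log^2n}$. In particular, for $\sqrt n$ queries and $\epsilon=1$, a negligible $\delta$ lowers the cost per query from $\Theta(\sqrt n)$ to $\Theta(\log^3n)$.

\paragraph{Scope and remaining gaps.}
Our bounds count probes to the array and do not charge for local computation. They concern search. The prefix sum application in~\cite{BNZ19} also scans a prefix of the array, and that cost is separate. In the range $H^4\le t\le n/H^2$, for a polynomial universe and $2^{-\log^2n}<\delta\le1/n$, our upper and lower bounds differ by a factor of $O(\log n)$. We also do not determine the exact cost for $\log_n(1/\delta)<t<H^4$.

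\subsection{Background Work}

The closest work is~\cite{BNZ19}, whose problem and privacy definition we use. It gives upper bounds for search, and we know of no earlier lower bound for this problem that exceeds the non-private one. Chan et al.~\cite{CCMS19} prove $\delta$-dependent lower bounds for stable sorting and merging, and Guo, Hong, and Li~\cite{GHL26} prove tight bounds for priority queues. These lower bounds are in the balls-and-bins model with small private memory. The logarithmic lower bound of Persiano and Yeo~\cite{PY19} also needs small private memory, and it concerns the privacy of the operations. In our setting the queries are public, and the difficulty is in reading the input for the first time. Tsitsiklis, Xu, and Xu~\cite{TXX18} and Xu~\cite{Xu18} study a single search in which an observer must be unable to estimate the target, which is a different privacy requirement.

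We use several known ideas. Section~\ref{sec:pure} is a packing argument in the style of~\cite{HT10,BKN10}, in which the distance between two datasets depends on the access pattern. Section~\ref{sec:approx} uses the causal factorization from the theory of channels with feedback~\cite{Mas90}, and it combines a direct sum with Hellinger distance as in information complexity~\cite{BJKS04}. Our algorithms use noisy binary search~\cite{FRPU94}, which has been combined with differential privacy before~\cite{BSW18}, and the tree mechanism, whose error is now known to be optimal~\cite{BDL26}. Steering memory accesses by private prefix counts goes back to~\cite{CCMS19}, and~\cite{GHL26} does so with counts over the key universe.

\section{Definitions}\label{sec:def}

We write $[M]=\{1,\dots,M\}$ and $z_+=\max\{z,0\}$. The symbol $\log$ denotes the binary logarithm. The Kullback--Leibler divergence $\KL$ uses natural logarithms. We assume throughout that $n$ is sufficiently large and $1\le t\le n$.

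\subsection{Model of Computation}

A dataset is a sorted array $\vx=(x_1\le\dots\le x_n)$ of keys from $\{0,\dots,U-1\}$. The answer to a query $a\in\{0,\dots,U-1\}$ is
\[
\rank_\vx(a)=|\{i:x_i\le a\}|,
\]
that is, the last index holding a key that is at most $a$. We set $x_i=-\infty$ for $i\le0$ and $x_i=+\infty$ for $i>n$; reading these entries requires no memory access.

A \emph{$t$-search algorithm} is a stateful randomized algorithm that, for every dataset and every sequence of $t$ queries, answers each query correctly with probability at least $2/3$. Its \emph{cost} is the maximum, over datasets and query sequences, of the expected number of distinct array entries that it accesses. Its \emph{access pattern} is the sequence of addresses that it accesses. Both include any preprocessing.

\subsection{Differentially Oblivious Algorithms}

As in~\cite{BNZ19}, two datasets are \emph{neighbors} if one is obtained from the other by replacing one record and sorting again. The ranks of any key in two neighbors differ by at most one.

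\begin{definition}[\cite{CCMS19,BNZ19}]
An adversary chooses the queries one at a time and sees the access pattern of each, but not the memory contents or the answers. An algorithm is $(\epsilon,\delta)$-differentially oblivious if for every adversary, all neighbors $\vx,\vx'$, and every set $E$ of views,
\[
\Pr[\text{the view on }\vx\text{ is in }E]\le e^\epsilon\Pr[\text{the view on }\vx'\text{ is in }E]+\delta .
\]
\end{definition}

We use the standard properties of differential privacy: post-processing, group privacy, and basic adaptive composition (see~\cite{DR14}).

\subsection{The Hard Datasets}\label{sec:hard}

Both lower bounds use one fixed query sequence and one family of datasets. Assume that $U>t$ and $t\le n/32$. Let $M$ be the largest power of two with $2Mt\le n$, and let $m=2M$. Then $M\ge16$ and $M>n/(4t)$.

Divide the first $tm$ entries into $t$ blocks, and number the positions of each block $0,\dots,m-1$. For $\vr\in\{0,\dots,m\}^t$, define the dataset $\vx(\vr)$ as follows. Position $p$ of block $j$ holds $j-1$ if $p<r_j$, and holds $j$ otherwise. All entries after the last block hold $t$. The $j$-th query is $j-1$, and its answer is $(j-1)m+r_j$. Probing position $p$ of block $j$, written $(j,p)$, reveals only whether $r_j\le p$.

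From the access pattern we keep only the first access to each entry in a block. This is post-processing, so it preserves privacy. Call the resulting sequence $\sigma$, and let $P_\vr(\sigma)$ be its probability on $\vx(\vr)$. We regard all other memory as private, so the lower bounds also cover algorithms that write to memory or build an ORAM. For an integer $h$, we write $\vr+h$ for the vector obtained by adding $h$ to every coordinate.

\begin{observation}\label{obs:basic}
Every $t$-search algorithm satisfies the following.
\begin{enumerate}
\item If $\vr$ and $\vr'$ give the same answers to all probes in $\sigma$, then $P_\vr(\sigma)=P_{\vr'}(\sigma)$.
\item For $\vr\in\{0,\dots,m-1\}^t$, the datasets $\vx(\vr)$ and $\vx(\vr+1)$ are neighbors.
\item If $\vr$ is uniform in $[M]^t$ and $\sigma\sim P_\vr$, then $\Pr[(j,r_j)\in\sigma]\ge1/4$ for every $j$.
\end{enumerate}
\end{observation}
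\begin{proof}
For Item 1, any choice of coins that produces $\sigma$ on one input produces it on the other. For Item 2, replace a record with key $0$ in $\vx(\vr+1)$ by a record with key $t$. The result is $\vx(\vr)$.

For Item 3, condition on the coins and on the answers to all probes. Then $r_j$ is uniform in a subinterval of $[M]$. If this interval has at least two points, the $j$-th answer is correct with probability at most $1/2$. So the interval is a single point with probability at least $1/3$. In that case either $r_j=M$, or some probe separates $r_j$ from $r_j+1$, and the only such probe is $(j,r_j)$. Finally, $1/3-1/M\ge1/4$.
\end{proof}

\section{A Lower Bound for Pure Differential Obliviousness}\label{sec:pure}

We prove a bound that also covers small positive $\delta$. For $\delta=0$ we read $\log_n(1/\delta)$ as $\infty$, so that $s=t$ below.

\begin{theorem}\label{thm:lb-pure}
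Let $\epsilon>0$, $0\le\delta\le n^{-2}$, $t\le n/32$, and $U>t$. Let $s=\min\{t,\log_n(1/\delta)\}$. Every $(\epsilon,\delta)$-differentially oblivious $t$-search algorithm has cost
\[
\Omega\Big(\frac{ts}{\epsilon}\log\Big(1+\frac{\epsilon n}{ts}\Big)\Big).
\]
\end{theorem}

\paragraph{Intuition.}
Fix an access pattern $\sigma$. We may slide each $r_j$ up to the next probed position without changing $P_\vr(\sigma)$. Replacing one record then carries \emph{all} coordinates past these probes, at the price of a single factor $e^\epsilon$. If each block has fewer than $K$ probes, then $K$ such rounds take any input to one fixed input. On that input, the access patterns that solve $M^t$ different instances must all appear, each with at least an $e^{-\epsilon K}$ fraction of its original probability. This forces $\epsilon K$ to be about $t\log(M/K)$.

\begin{proof}[Proof of Theorem~\ref{thm:lb-pure}]
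Let $q$ be the cost of the algorithm and let $K=\lceil8q/t\rceil$. By Observation~\ref{obs:basic}(3) we have $q\ge t/4$, so $K\le12q/t$. Choose $\vr$ uniformly in $[M]^t$ and $\sigma\sim P_\vr$. Call block $j$ \emph{cheap} if $\sigma$ has fewer than $K$ probes in this block and $(j,r_j)$ is one of them.

\begin{claim}\label{cl:cheap}
Suppose that $K\le M$. For every set $S\subseteq[t]$ of size $k$,
\[
\Pr[\text{all blocks in $S$ are cheap}]\le(K/M)^k\,e^{\epsilon K}\,(1+Km^k\delta).
\]
\end{claim}
\begin{proof}
For $\vr\in\{0,\dots,m-1\}^t$, let $\Delta_\vr(\sigma)=(P_\vr(\sigma)-e^\epsilon P_{\vr+1}(\sigma))_+$. By privacy and Observation~\ref{obs:basic}(2), $\sum_\sigma\Delta_\vr(\sigma)\le\delta$.

Fix a pair $(\vr,\sigma)$ for which all blocks in $S$ are cheap. Let $\vr^0=\vr$. For $i=0,\dots,K-1$, define
\[
\bar r^{\,i}_j=
\begin{cases}
\min\big(\{p\ge r^i_j:(j,p)\in\sigma\}\cup\{m-K+i\}\big)&\text{if }j\in S,\\
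r^i_j&\text{if }j\notin S,
\end{cases}
\qquad\quad \vr^{i+1}=\bar\vr^{\,i}+1 .
\]
Since $r_j\le M\le m-K$, induction gives $r^i_j\le\bar r^{\,i}_j\le m-K+i\le m-1$. No position in $[r^i_j,\bar r^{\,i}_j)$ is probed in block $j$. So by Observation~\ref{obs:basic}(1),
\begin{equation}\label{eq:step}
P_{\vr^i}(\sigma)=P_{\bar\vr^{\,i}}(\sigma)\le e^\epsilon P_{\vr^{i+1}}(\sigma)+\Delta_{\bar\vr^{\,i}}(\sigma).
\end{equation}
Let $j\in S$. The $K$ values $\bar r^{\,i}_j$ are strictly increasing in $i$, so they are not all probed positions. Hence $\bar r^{\,i}_j=m-K+i$ for some $i$, and then also for all later $i$. It follows that $r^K_j=m$.

Let $\vv$ be the restriction of $\vr$ to the coordinates outside $S$. Chaining (\ref{eq:step}) gives
\[
P_\vr(\sigma)\le e^{\epsilon K}\Big(P_{((m,\dots,m),\,\vv+K)}(\sigma)+\sum_{i=0}^{K-1}\ \sum_{\vu\in\{0,\dots,m-1\}^S}\Delta_{(\vu,\,\vv+i)}(\sigma)\Big).
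\]
The right side does not depend on the coordinates of $\vr$ in $S$, and its sum over all $\sigma$ is at most $e^{\epsilon K}(1+Km^k\delta)$. For given $\vv$ and $\sigma$, at most $K^k$ of the $M^k$ choices of these coordinates make all blocks in $S$ cheap. Summing over these choices and over $\sigma$, and averaging over $\vv$, proves the claim.
\end{proof}

Let $k=\min\{\lceil t/16\rceil,\lfloor\log_n(1/\delta)\rfloor-1\}$. Then $k\ge1$, $s/16\le k\le s$, and $n^{k+1}\delta\le1$. Let $X$ be the number of cheap blocks. The expected number of blocks with at least $K$ probes is at most $q/K\le t/8$. Thus $\E[X]\ge t/4-t/8=t/8$. For a uniformly random set $S$ of size $k$, Jensen's inequality and $k-1\le t/16$ give
\[
\Pr[\text{all blocks in $S$ are cheap}]\ge\E\Big[\Big(\frac{(X-k+1)_+}{t}\Big)^k\Big]\ge16^{-k}.
\]
If $K\le M$, Claim~\ref{cl:cheap} now yields $16^{-k}\le2(K/M)^ke^{\epsilon K}$. With $y=\epsilon K/k$, this implies
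\[
ye^y\ge\frac{\epsilon M}{32k}.
\]
The same inequality holds trivially if $K>M$. As $ye^y\le e^{2y}-1$, we conclude that
\[
q\ge\frac{tK}{12}\ge\frac{tk}{24\epsilon}\ln\Big(1+\frac{\epsilon M}{32k}\Big)\ge\frac{ts}{384\epsilon}\ln\Big(1+\frac{\epsilon n}{128ts}\Big).
\]
The theorem follows because $\ln(1+z/128)\ge\ln(1+z)/128$ for $z\ge0$.
\end{proof}

\section{A Lower Bound for Approximate Differential Obliviousness}\label{sec:approx}

For $\delta>0$, Theorem~\ref{thm:lb-pure} gives at most $O(\ln(1/\delta)/\epsilon)$ probes per query, the distance at which group privacy stops being useful. We next show that with many queries this price is paid repeatedly.

\begin{theorem}\label{thm:lb-approx}
There is an absolute constant $C$ for which the following holds. Let $0<\epsilon\le1$, $0<\delta\le1/n$, and $U>t$. Let $H=\ln(1/\delta)/\epsilon$, and suppose that
\[
R=\min\Big\{\frac t{H^3},\frac n{tH}\Big\}\ge C .
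\]
Then every $(\epsilon,\delta)$-differentially oblivious $t$-search algorithm has cost $\Omega(tH\log R)$.
\end{theorem}

\paragraph{Intuition.}
By group privacy, a typical access pattern for $\vr$ can also be explained as a search for $\vr+h$, for any shift $h\le H/4$. The explanation loses a factor of at most $e^H$ in likelihood. We first show that this loss is shared among the blocks, however the algorithm interleaves them. So the probes in a typical block are very close in distribution to a search for $r_j+h$, for most shifts $h$ at once.

Now suppose that the probes in a block behave differently when $r_j=\rho$ and when $r_j=\rho+1$. The explanation with shift $h$ can account for this only if position $\rho+h$ has been probed. To satisfy most explanations, the algorithm must make $\Omega(H)$ probes before it reacts to the position of $r_j$. This applies anew at every scale.

\begin{proof}[Proof of Theorem~\ref{thm:lb-approx}]
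Let $q$ be the cost of the algorithm, $K=\lfloor H/8\rfloor$, and $D=2K$. We have $H\ge\ln n$, so $K\ge1$. Since $R\ge C$, we also have $t\le n/32$ and $D\le M$, and we may use the datasets of Section~\ref{sec:hard}.

Choose $\vr$ uniformly in $[M]^t$ and $\sigma\sim P_\vr$. Call $(\vr,\sigma)$ \emph{bad} if $P_\vr(\sigma)>2e^{\epsilon D}P_{\vr+h}(\sigma)$ for some $h\in\{0,\dots,D-1\}$. Fix $\vr$ and $h$, and let $E$ be the set of patterns that satisfy this inequality. Group privacy gives
\[
P_\vr(E)\le e^{\epsilon D}P_{\vr+h}(E)+De^{\epsilon D}\delta\le\tfrac12P_\vr(E)+De^{\epsilon D}\delta .
\]
We have $e^{\epsilon D}\le\delta^{-1/4}$ and $H^3\le t\le1/\delta$. So the probability of a bad pair is at most $2D^2e^{\epsilon D}\delta\le\delta^{1/12}/8\le1/20$.

Let $\nu$ be the distribution of $(\vr,\sigma)$ conditioned on not being bad. Since $\frac{20}{19}\cdot2e^{\epsilon D}\le e^H$,
\begin{equation}\label{eq:dom}
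\nu(\vr,\sigma)\le e^H M^{-t}P_{\vr+h}(\sigma)\qquad\text{for all $\vr\in[M]^t$, all $\sigma$, and all $0\le h<D$}.
\end{equation}
Moreover,
\begin{equation}\label{eq:nu}
\E_\nu[|\sigma|]\le2q\qquad\text{and}\qquad\Pr_\nu[(j,r_j)\in\sigma]\ge\tfrac14-\tfrac1{20}=\tfrac15\quad\text{for every }j .
\end{equation}

Let $\tau_j$ be the sequence of positions probed in block $j$, and let $\nu_j$ be the distribution of $(r_j,\tau_j)$ under $\nu$. Call a distribution of pairs $(\rho,\tau)$ \emph{$h$-causal} if it is generated as follows. The value $\rho$ is uniform in $[M]$. A randomized strategy adaptively probes a finite sequence $\tau$ of positions, and on probing $p$ it learns only whether $\rho+h\le p$.

\begin{claim}\label{cl:sum}
For every $0\le h<D$ there are $h$-causal distributions $\lambda_{1,h},\dots,\lambda_{t,h}$ such that
\[
\sum_{j=1}^t\KL(\nu_j\,\|\,\lambda_{j,h})\le H .
\]
\end{claim}
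\begin{proof}
Fix $h$. Encode a pair $(r_j,\tau_j)$ with $\tau_j=(p_1,\dots,p_\ell)$ as the string
\[
p_1,\ b_1,\ \dots,\ p_\ell,\ b_\ell,\ \mathsf{stop},\ r_j ,
\]
where the bit $b_i$ tells whether $r_j+h\le p_i$. The probability $\nu_j(r_j,\tau_j)$ is the product of the conditional probabilities of these symbols, each given the earlier ones. Write it as $\pi_j(r_j,\tau_j)\cdot\phi_j(r_j,\tau_j)$. Here $\pi_j$ collects the factors of the symbols $p_i$ and $\mathsf{stop}$, and $\phi_j$ collects the factors of the symbols $b_i$ and $r_j$.

The conditional probabilities in $\pi_j$ define a probing strategy; let it stop after any history of $\nu_j$-probability zero. Let $\lambda_{j,h}$ be the $h$-causal distribution of this strategy. On the support of $\nu_j$ it equals $\pi_j/M$, so
\[
\KL(\nu_j\,\|\,\lambda_{j,h})=\E_\nu[\ln(M\phi_j(r_j,\tau_j))].
\]

The conditional probabilities in $\phi_j$ define a \emph{responder}. It answers probes to block $j$, and it outputs a value when told to stop. It aborts after any history of $\nu_j$-probability zero. Run the search algorithm against the $t$ responders, with independent coins, and tell all of them to stop when the algorithm halts. For $(\vr,\sigma)$ in the support of $\nu$, consider the event that the probes are $\sigma$, the answers are those of $\vr+h$, and the responders output $\vr$. Its probability is
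\[
\omega(\vr,\sigma)=P_{\vr+h}(\sigma)\prod_{j=1}^t\phi_j(r_j,\tau_j).
\]
These events are disjoint, so the sum of $\omega$ over the support of $\nu$ is at most $1$. By Jensen's inequality and (\ref{eq:dom}),
\[
0\le\E_\nu\Big[\ln\frac{\nu(\vr,\sigma)}{\omega(\vr,\sigma)}\Big]\le H-\sum_{j=1}^t\E_\nu[\ln(M\phi_j(r_j,\tau_j))].\qedhere
\]
\end{proof}

Define
\[
\eta_j=\KL(\nu_j\,\|\,\lambda_{j,0})+\frac1D\sum_{h=0}^{D-1}\KL(\nu_j\,\|\,\lambda_{j,h}).
\]
By Claim~\ref{cl:sum}, $\sum_j\eta_j\le2H$.

We now fix a block $j$ and a scale $g$, which is a power of two with $256D\le g\le M$. Partition $[M]$ into \emph{boxes} of $g$ consecutive values. The \emph{window} of the box $\{b+1,\dots,b+g\}$ is $\{b+1,\dots,b+g+D\}$. For a pair $(\rho,\tau)$, let $Y$ be the sequence of the first $K$ probes of $\tau$ that fall in the window of the box containing $\rho$. If there are fewer than $K$ such probes, $Y$ consists of all of them. The next claim says that $Y$ hardly depends on where $\rho$ lies in its box.

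\begin{claim}\label{cl:blind}
There is a distribution of $(\rho,Y)$ in which $\rho$ is uniform in $[M]$, $|Y|\le K$, and $Y$ is independent of $\rho$ given the box of $\rho$, and whose statistical distance from the distribution of $(\rho,Y)$ under $\nu_j$ is at most $\theta_j=5\sqrt{gK\eta_j}$.
\end{claim}
\begin{proof}
Let $f(\rho,y)$ be the square root of the probability of $(\rho,y)$ under $\nu_j$, and define $f_h$ in the same way from $\lambda_{j,h}$. Let $\|\cdot\|$ be the Euclidean norm. We use two standard facts about distributions $P,Q$: we have $\|\sqrt P-\sqrt Q\|^2\le\KL(P\,\|\,Q)$, and their statistical distance is at most $\|\sqrt P-\sqrt Q\|$. By the first fact and data processing, $\|f-f_h\|^2\le\KL(\nu_j\,\|\,\lambda_{j,h})$. Hence $d_h=f_0-f_h$ satisfies
\[
\frac1D\sum_{h=0}^{D-1}\|d_h\|^2\le2\eta_j .
\]

Suppose that $\rho$ and $\rho+1$ lie in the same box. Then
\begin{equation}\label{eq:flat}
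f_h(\rho,y)=f_h(\rho+1,y)\qquad\text{whenever }\rho+h\notin y .
\end{equation}
To see this, run the strategy of $\lambda_{j,h}$ on $\rho$ and on $\rho+1$ with the same coins. The runs agree until position $\rho+h$ is probed, and this position lies in the window. If one run has $Y=y$, then it probes $\rho+h$ either never or only after $K$ other probes in the window. In both cases the other run also has $Y=y$.

Write $\nabla(\rho,y)=f_0(\rho+1,y)-f_0(\rho,y)$, for $\rho$ and $\rho+1$ in the same box. Since $|y|\le K=D/2$, at least $D/2$ values of $h$ satisfy $\rho+h\notin y$. For each of them (\ref{eq:flat}) gives $\nabla(\rho,y)=d_h(\rho+1,y)-d_h(\rho,y)$. Averaging over these values,
\[
\nabla(\rho,y)^2\le\frac4D\sum_{h=0}^{D-1}\big(d_h(\rho+1,y)^2+d_h(\rho,y)^2\big),
\qquad\text{and so}\qquad\sum_{\rho,y}\nabla(\rho,y)^2\le16\eta_j .
\]

Let $f_*(\rho,y)=f_0(\rho_*,y)$, where $\rho_*$ is the first value in the box of $\rho$. As $\rho$ is uniform under $\lambda_{j,0}$, the function $f_*^2$ is a probability distribution with the required uniformity and independence. By (\ref{eq:flat}) with $h=0$, for each $y$ at most $K$ of the differences $\nabla(\cdot,y)$ are nonzero. By the Cauchy--Schwarz inequality, $(f_0(\rho,y)-f_*(\rho,y))^2$ is at most $K$ times the sum of $\nabla(\cdot,y)^2$ over the box of $\rho$. Each box has $g$ values, so $\|f_0-f_*\|^2\le16gK\eta_j$. Therefore $\|f-f_*\|\le\sqrt{\eta_j}+4\sqrt{gK\eta_j}\le\theta_j$.
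\end{proof}

Say that a probe $(j,p)$ is \emph{at scale $g$} if $g/128<|p-r_j|\le2g$.

\begin{claim}\label{cl:scale}
Under $\nu$, the expected number of probes at scale $g$ in block $j$ is at least $K(\frac15-\frac1{32}-2\theta_j)$.
\end{claim}
\begin{proof}
Write $\rho=r_j$. In the distribution given by Claim~\ref{cl:blind}, $\Pr[\rho\in Y]\le K/g\le1/512$. So under $\nu_j$ this probability is at most $1/512+\theta_j$. If position $\rho$ is probed, then either $\rho\in Y$ or $|Y|=K$. By (\ref{eq:nu}),
\[
\E_{\nu_j}[|Y|]\ge K\big(\tfrac15-\tfrac1{512}-\theta_j\big).
\]
Next consider the number of entries of $Y$ within distance $g/128$ of $\rho$. It lies between $0$ and $K$. In the distribution given by Claim~\ref{cl:blind}, its expectation is at most $K(g/64+1)/g\le K(\frac1{64}+\frac1{512})$. Under $\nu_j$ its expectation is larger by at most $K\theta_j$. Every other entry of $Y$ is at scale $g$, because the whole window is within distance $g+D\le2g$ of $\rho$. The claim follows by subtraction.
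\end{proof}

To finish the proof of the theorem, let $g$ be any power of $256$ with
\[
64H\le g\le\min\Big\{\frac n{4t},\frac t{2^{14}H^2}\Big\}.
\]
Then $256D\le g\le M$. By the Cauchy--Schwarz inequality and $K\le H/8$,
\[
\sum_{j=1}^t2\theta_j\le10\sqrt{gK\cdot2Ht}\le5t\sqrt{gH^2/t}\le\frac{5t}{128}.
\]
By Claim~\ref{cl:scale}, the expected number of probes at scale $g$ is at least $Kt(\frac15-\frac1{32}-\frac5{128})\ge Kt/8$. There are at least $\lfloor\log_{256}(R/2^{20})\rfloor$ admissible values of $g$, and no probe is at two of these scales. By (\ref{eq:nu}),
\[
2q\ge\frac{Kt}8\Big\lfloor\log_{256}\frac R{2^{20}}\Big\rfloor=\Omega(tH\log R).\qedhere
\]
\end{proof}

\section{Differentially Oblivious Search Algorithms}\label{sec:algs}

We now give algorithms that match the two lower bounds. They answer queries online, and they are private against adaptive adversaries. We use the following result on noisy binary search.

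\begin{lemma}[Feige, Raghavan, Peleg, and Upfal~\cite{FRPU94}]\label{lem:frpu}
There is a constant $c_0$ with the following property. Suppose that an unknown target in $[N]$ can be compared with any chosen value, and that each comparison is answered correctly with probability $2/3$, independently. For every $0<\beta\le1/2$, there is a procedure that always makes at most $c_0\log(N/\beta)$ comparisons and finds the target with probability at least $1-\beta$.
\end{lemma}

\paragraph{Intuition.}
Replacing a record may move every entry of the array, but it changes the outcome of comparing $a$ with $x_i$ for at most one index $i$. We answer each comparison of the noisy search with a biased coin, whose bias depends on $w$ entries that no other comparison uses. Then only one coin is affected, and the privacy loss is $1/w$ regardless of the number of comparisons. This subroutine appears in Figure~\ref{fig:narrow}.

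\algbox{Algorithm \Narrow}{Narrowing an Interval by Noisy Comparisons.}{fig:narrow}{
Input: a query $a$, an interval $J\subseteq\{0,\dots,n\}$, and integers $g,o,w,T$ with $Tw\le g$
\begin{enumerate}
\item Call the integers $p\equiv o\pmod g$ \emph{pivots}, and call the nonempty sets $J\cap[p,p+g)$ \emph{pieces}.
\item Run the procedure of Lemma~\ref{lem:frpu}, with at most $T$ comparisons, to find the piece containing $\rank_\vx(a)$. If its $i$-th comparison asks whether $\rank_\vx(a)\ge p$ for a pivot $p$:
\begin{enumerate}
\item Read $x_{p+(i-1)w+1},\dots,x_{p+iw}$, and let $c$ be the number of these entries that are at most $a$.
\item Answer ``yes'' with probability $\frac13+\frac c{3w}$.
\end{enumerate}
\item Return the piece that the procedure finds.
\end{enumerate}}

\paragraph{The Pure Algorithm.}
The comparisons of \Narrow\ are unreliable only if the rank lies at or just after a pivot. Algorithm \Pure, in Figure~\ref{fig:pure}, tries two sets of pivots, one of which avoids this case. To \emph{scan} an interval $[\ell,\ell']$ means to read all of $x_\ell,\dots,x_{\ell'+1}$ and to record the index $u\in[\ell,\ell']$ with $x_u\le a<x_{u+1}$, if there is one.

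\algbox{Algorithm \Pure}{A Search Algorithm for $\delta=0$.}{fig:pure}{
\begin{enumerate}
\item Let $w\gets\lceil t/\epsilon\rceil$ and $T\gets\lceil c_0\log((n+1)t/\beta)\rceil$.
\item For every query $a$:
\begin{enumerate}
\item For both $o\in\{0,Tw\}$, scan the piece returned by $\Narrow(a,\{0,\dots,n\},2Tw,o,w,T)$.
\item Output the recorded index, or $0$ if none was recorded.
\end{enumerate}
\end{enumerate}}

\begin{theorem}\label{thm:ub-pure}
Let $0<\epsilon\le1$ and $0<\beta\le1/2$. On $t$ queries, Algorithm \Pure\ is $(\epsilon,0)$-differentially oblivious, and all its answers are correct with probability at least $1-\beta$. It makes $O(\frac t\epsilon\log\frac n\beta)$ probes per query.
\end{theorem}

The proof is in Appendix~\ref{app:pure}. Together with Theorem~\ref{thm:lb-pure} and the trivial upper bound $n$, it gives the following.

\begin{corollary}
Let $0<\epsilon\le1$, $t\le n/32$, and $U>t$, and let $c>0$ be a constant. The optimal cost of an $(\epsilon,0)$-differentially oblivious $t$-search algorithm is $\Theta(t^2\log n/\epsilon)$ if $t^2/\epsilon\le n^{1-c}$, and it is $\Theta(n)$ if $t^2/\epsilon\ge n$. The same holds for $(\epsilon,\delta)$-differential obliviousness with $\delta\le n^{-t-1}$.
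\end{corollary}

\subsection{Sharing Noise Among the Queries}

Let $0<\epsilon\le1$, $0<\delta\le1/n$, and $H=\ln(1/\delta)/\epsilon$. A positive $\delta$ allows noise that is correlated across all queries and is also \emph{bounded}. The following lemma is proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
There are an integer $B$ with $H\le B=O(H+\frac1\epsilon\log^2U)$ and a random function $Z:\{0,\dots,U-1\}\to\{-B,\dots,B\}$, independent of the dataset, such that releasing the entire function $\tilde r=\rank_\vx+Z$ is $(\epsilon/2,\delta/2)$-differentially private.
\end{lemma}

\paragraph{The Algorithm.}
We have $\tilde r(a)\ge p$ exactly when $x_{p-Z(a)}\le a$. So the algorithm can compare $\tilde r(a)$ with $p$ by reading the $2B+1$ entries around $p$, and the accesses of a binary search for $\tilde r(a)$ depend only on $\tilde r(a)$. This costs $O(B)$ probes per halving. To reduce the number of halvings from $O(\log n)$ to $O(\log t)$, we first run \Narrow\ with random pivots. At coarse scales a replaced record is unlikely to affect any comparison, so $O(\log\log n)$ stages of $O(H)$ probes suffice.

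For $k\ge0$, the parameters of stage $k$ are
\[
N_k=\lceil4t/\beta\rceil^{2^k},\qquad g_k=A\lceil H\rceil N_k^2,\qquad w_k=\Big\lceil\frac{4H}{\ln N_k}\Big\rceil,\qquad T_k=\big\lceil c_0\log((N_k^2+2)N_k^2)\big\rceil,
\]
where $A$ is a sufficiently large absolute integer constant. The algorithm appears in Figure~\ref{fig:shared}.

\algbox{Algorithm \Shared}{A Search Algorithm for $\delta>0$.}{fig:shared}{
Sample $Z$ as in Lemma~\ref{lem:noise} and keep it in private memory. For every query $a$, let $J\gets\{0,\dots,n\}$ and run the following two phases.
\begin{enumerate}
\item \emph{Coarse phase.} For each $k\ge0$ with $g_k\le n$, in decreasing order, choose a fresh uniform $o\in\{0,\dots,g_k-1\}$ and let $J\gets\Narrow(a,J,g_k,o,w_k,T_k)$.
\item \emph{Fine phase.}
\begin{enumerate}
\item Run a binary search over the multiples of $B$ in $[\min J-2B,\max J+B]$ for the largest one, $p^*$, that is at most $\tilde r(a)$. If there is none, let $p^*$ be the smallest multiple in the range. To compare $\tilde r(a)$ with $p$, read all of $x_{p-B},\dots,x_{p+B}$ and test whether $x_{p-Z(a)}\le a$.
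\item Scan $[p^*-B,p^*+2B]$. Output the recorded index, or $0$ if none was recorded.
\end{enumerate}
\end{enumerate}}

\begin{theorem}\label{thm:ub-approx}
Let $0<\epsilon\le1$, $0<\delta\le1/n$, and $0<\beta\le1/2$. On $t$ queries, Algorithm \Shared\ is $(\epsilon,\delta)$-differentially oblivious, and all its answers are correct with probability at least $1-\beta$. It makes $O(H\log\log n+B\log(t/\beta))$ probes per query. Without the coarse phase, it is still $(\epsilon,\delta)$-differentially oblivious, never errs, and has cost $O(tB\log(2+\frac n{tB}))$.
\end{theorem}

The proof is in Appendix~\ref{app:shared}.

\begin{corollary}
Let $0<\epsilon\le1$, $0<\delta\le2^{-\log^2n}$, $t<U\le n^{O(1)}$, and $H^4\le t\le n/H^2$. The optimal cost of an $(\epsilon,\delta)$-differentially oblivious $t$-search algorithm is
\[
\Theta\Big(\frac{t\log(1/\delta)}\epsilon\cdot\log\min\{t,n/t\}\Big).
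\]
The lower bound holds for all $0<\delta\le1/n$ and $U>t$, in the same range of $t$.
\end{corollary}
\begin{proof}
In this range, the parameter $R$ of Theorem~\ref{thm:lb-approx} satisfies $R\ge H\ge\ln n$ and $R\ge\min\{t^{1/4},(n/t)^{1/2}\}$. This gives the lower bound. For the upper bound, the assumptions on $\delta$ and $U$ give $B=O(H)$, and $t\ge H^4$ gives $\log\log n=O(\log t)$. Use the cheaper of the two algorithms in Theorem~\ref{thm:ub-approx}, with $\beta=1/3$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BDL26} K.~Bairaktari, M.~E.~Dahl, and K.~G.~Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
\bibitem{BJKS04} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.
\bibitem{BKN10} A.~Beimel, S.~P.~Kasiviswanathan, and K.~Nissim. Bounds on the sample complexity for private learning and private data release. In \emph{TCC}, 2010.
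\bibitem{BNZ19} A.~Beimel, K.~Nissim, and M.~Zaheri. Exploring differential obliviousness. In \emph{APPROX/RANDOM}, 2019. arXiv:1905.01373.
\bibitem{BSW18} D.~M.~Bittner, A.~D.~Sarwate, and R.~N.~Wright. Using noisy binary search for differentially private anomaly detection. In \emph{CSCML}, 2018.
\bibitem{CCMS19} T.-H.~H.~Chan, K.-M.~Chung, B.~M.~Maggs, and E.~Shi. Foundations of differentially oblivious algorithms. In \emph{SODA}, 2019.
\bibitem{CSS11} T.-H.~H.~Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14(3), 2011.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N.~Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4), 2014.
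\bibitem{FRPU94} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23(5), 1994.
\bibitem{GO96} O.~Goldreich and R.~Ostrovsky. Software protection and simulation on oblivious RAMs. \emph{J. ACM}, 43(3), 1996.
\bibitem{GHL26} Z.~Guo, C.~Hong, and Z.~Li. Differentially oblivious priority queues with sublogarithmic cost. arXiv:2611.04776, 2026.
\bibitem{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem{Mas90} J.~L.~Massey. Causality, feedback and directed information. In \emph{ISITA}, 1990.
\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{PY19} G.~Persiano and K.~Yeo. Lower bounds for differentially private RAMs. In \emph{EUROCRYPT}, 2019.
\bibitem{TXX18} J.~N.~Tsitsiklis, K.~Xu, and Z.~Xu. Private sequential learning. In \emph{COLT}, 2018. arXiv:1805.02136.
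\bibitem{Xu18} K.~Xu. Query complexity of Bayesian private learning. In \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\subsection{Proof of the Correctness and Privacy of Algorithm \Pure}\label{app:pure}

We first analyze one call to \Narrow. Its \emph{transcript} consists of the coins of the noisy search procedure and the answers given to its comparisons. The arguments of the call and the transcript determine the access pattern and the returned piece. Call an integer $\rho$ \emph{exposed} if $(\rho-o)\bmod g<Tw$.

\begin{claim}\label{cl:narrow}
Fix the arguments of a call to \Narrow.
\begin{enumerate}
\item If $\rank_\vx(a)$ is not exposed, then each comparison is answered correctly with probability $2/3$, independently.
\item Let $\vx,\vx'$ be neighbors and let $\rho=\min\{\rank_\vx(a),\rank_{\vx'}(a)\}$. The probabilities of any transcript on $\vx$ and on $\vx'$ are within a factor $e^{1/w}$ of each other. They are equal if $\rho$ is not exposed.
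\end{enumerate}
\end{claim}
\begin{proof}
Let $r=\rank_\vx(a)$, so that $x_u\le a$ exactly when $u\le r$. If $r$ is not exposed, then every pivot $p$ satisfies $r<p$ or $r\ge p+Tw$. In the first case $c=0$, and in the second $c=w$. This proves Item 1.

For Item 2, the comparison of $a$ with the entry at index $u$ can differ between $\vx$ and $\vx'$ only for $u=\rho+1$. The $i$-th comparison reads this index only if $(\rho-o)\bmod g\in[(i-1)w,iw)$. This holds for at most one $i\le T$, and for none if $\rho$ is not exposed. For that $i$, the probability of either answer is at least $1/3$ and changes by at most $1/(3w)$. So it changes by a factor of at most $1+1/w\le e^{1/w}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub-pure}]
As $g=2Tw$, every integer is exposed in exactly one of the two calls made for a query. By Claim~\ref{cl:narrow}(2), the two transcripts together are $(\epsilon/t,0)$-differentially private. They determine the access pattern of the query, including the scans. Basic composition over the $t$ queries gives privacy.

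In one of the two calls the rank is not exposed. There are at most $n+1$ pieces, so by Claim~\ref{cl:narrow}(1) and Lemma~\ref{lem:frpu} this call returns the right piece with probability at least $1-\beta/t$. The scan then records the rank, and no scan ever records a wrong index. A union bound gives correctness. Each query takes $O(Tw)=O(\frac t\epsilon\log\frac n\beta)$ probes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\begin{proof}
We start from the tree mechanism~\cite{DNPR10,CSS11} and thin its tail by the reweighting used in the exponential mechanism~\cite{MT07}. Round $U$ up to a power of two, and let $d=\log U+1$ and $\gamma=\epsilon/(8d)$. Give each dyadic interval $I$ of keys an independent integer $\xi_I$, with $\Pr[\xi_I=k]$ proportional to $e^{-\gamma|k|}$. Partition $\{0,\dots,a\}$ into at most $d$ dyadic intervals, and let $Z_0(a)$ be the sum of their $\xi_I$. Let $p_0$ be the probability mass function of the vector $Z_0$.

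Replacing a record changes the vector of dyadic counts by at most $2d$ in $\ell_1$ norm. So $\rank_\vx+Z_0$ is $(\epsilon/4,0)$-differentially private. In other words, $p_0(z)\le e^{\epsilon/4}p_0(z+v)$ whenever $v=\rank_\vx-\rank_{\vx'}$ for neighbors $\vx,\vx'$.

From $\Pr[|\xi_I|\ge u]\le2e^{-\gamma u}$ we get $\E[e^{\gamma|\xi_I|/2}]\le3$. Let $\alpha=4d/\gamma=32d^2/\epsilon$. Markov's inequality and a union bound give
\[
\Pr[\|Z_0\|_\infty>\alpha]\le U\cdot3^de^{-2d}\le1/2 .
\]
Let $Z_1$ have probability mass function $p_1(z)$ proportional to
\[
p_0(z)\exp\big(-\tfrac\epsilon4(\|z\|_\infty-\alpha)_+\big).
\]
The sum of these weights is at least $1/2$. Since $\|v\|_\infty\le1$, we have $p_1(z)\le e^{\epsilon/2}p_1(z+v)$. Thus $\rank_\vx+Z_1$ is $(\epsilon/2,0)$-differentially private. For $B=\lceil\alpha+4\ln(16/\delta)/\epsilon\rceil$,
\[
\Pr[\|Z_1\|_\infty>B]\le2e^{-\epsilon(B-\alpha)/4}\le\delta/8 .
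\]
Let $Z=Z_1$ if $\|Z_1\|_\infty\le B$, and let $Z=0$ otherwise. This changes the probability of any event by at most $\delta/8$ on each dataset. Hence $\rank_\vx+Z$ is $(\epsilon/2,\delta')$-differentially private with $\delta'=(1+e^{\epsilon/2})\delta/8\le\delta/2$.
\end{proof}

\subsection{Proof of the Correctness and Privacy of Algorithm \Shared}\label{app:shared}

If stage $k$ is executed, then $\ln N_k\le\ln n\le H$, so $w_k\le5H/\ln N_k$. Also $T_k=O(\ln N_k)$. We choose the constant $A$ so that $T_kw_k\le AH$ in every executed stage. Then the calls to \Narrow\ are legal, and for every fixed integer $\rho$,
\begin{equation}\label{eq:exposed}
\Pr_o[\rho\text{ is exposed in stage }k]=T_kw_k/g_k\le N_k^{-2}.
\end{equation}
We will also use the bound $\sum_k1/N_k\le2/N_0\le\beta/(2t)$. Theorem~\ref{thm:ub-approx} follows from the next three claims.

\begin{claim}
All answers are correct with probability at least $1-\beta$. Without the coarse phase they are always correct.
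\end{claim}
\begin{proof}
At the start of stage $k$ we have $|J|\le g_{k+1}=g_kN_k^2$. For the first executed stage this holds because $g_{k+1}>n$, and for the others because $J$ is a piece of the previous stage. So there are at most $N_k^2+2$ pieces. Suppose that $J$ contains $r=\rank_\vx(a)$. By (\ref{eq:exposed}), Claim~\ref{cl:narrow}(1), and Lemma~\ref{lem:frpu}, the returned piece misses $r$ with probability at most $2N_k^{-2}$. The sum of these probabilities over all queries and stages is at most $\beta$.

If $r\in J$ at the start of the fine phase, then $|\tilde r(a)-r|\le B$ implies $p^*=B\lfloor\tilde r(a)/B\rfloor$. So $r\in[p^*-B,p^*+2B]$, and the scan finds it.
\end{proof}

\begin{claim}
The algorithm makes $O(H\log\log n+B\log(t/\beta))$ probes per query. Without the coarse phase its cost is $O(tB\log(2+\frac n{tB}))$.
\end{claim}
\begin{proof}
The coarse phase has $O(\log\log n)$ stages, each with at most $AH$ probes. After it, $|J|\le g_0=O(Bt^2/\beta^2)$, even if no stage was executed. So the fine phase makes $O(\log(t/\beta))$ comparisons, each with $O(B)$ probes.

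Without the coarse phase, all queries descend the same balanced search tree, which has $O(1+n/B)$ leaves. Each node is associated with a fixed set of $O(B)$ entries. The top $\lceil\log t\rceil$ levels contain $O(t)$ nodes, and below them each query visits $O(\log(2+\frac n{tB}))$ nodes.
\end{proof}

\begin{claim}
With or without the coarse phase, the algorithm is $(\epsilon,\delta)$-differentially oblivious.
\end{claim}
\begin{proof}
Give the adversary the entire function $\tilde r$ at the start. By Lemma~\ref{lem:noise}, this is $(\epsilon/2,\delta/2)$-differentially private. Also give it the offset and the transcript of every call to \Narrow. From these it can compute the whole access pattern, since the accesses of the fine phase depend only on $J$ and $\tilde r(a)$. The coarse phase does not use $Z$. So by basic composition it suffices to show that the offsets and transcripts are $(\epsilon/2,\delta/2)$-differentially private against every adaptive choice of queries.

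Fix neighbors $\vx,\vx'$ and the coins of the adversary. Let $\rho_j$ be the smaller of the two ranks of the $j$-th query. Let $X_{j,k}$ indicate that $\rho_j$ is exposed in stage $k$ of that query, and let
\[
W=\sum_{j,k}X_{j,k}\ln N_k .
\]
The value of $W$ is determined by the offsets and transcripts. By Claim~\ref{cl:narrow}(2), the probability of any sequence of offsets and transcripts on $\vx$ exceeds its probability on $\vx'$ by a factor of at most
\[
\exp\Big(\sum_{j,k}X_{j,k}/w_k\Big)\le e^{W/(4H)} .
\]
Each offset is chosen after its query is fixed. So by (\ref{eq:exposed}), conditioned on the past, $X_{j,k}=1$ with probability at most $N_k^{-2}$. Therefore, on $\vx$,
\[
\E[e^W]\le\prod_k(1+1/N_k)^t\le e^{\beta/2}\le2 .
\]
By Markov's inequality, $W>2\ln(1/\delta)$ with probability at most $2\delta^2\le\delta/2$. Outside this event, the factor above is at most $e^{\ln(1/\delta)/(2H)}=e^{\epsilon/2}$.
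\end{proof}

\end{document}
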